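# Bayesian Network Structure Learning with a Constant Number of Repairs per Wrong Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based (CB) structure learning is known to be unstable: one wrong conditional independence (CI) test can spoil most of the learned network. We propose the stable autonomy identification (SAI) algorithm, whose error is at most proportional to the number of wrong tests. For a fixed bound $d$ on the number of parents, SAI runs in polynomial time and uses only tests of order at most $d$. If an adversary falsifies tests on $t$ pairs of variables, SAI returns a directed acyclic graph within $O(d^7t)$ edge insertions and deletions of the true one, where moves inside a Markov equivalence class are free. This holds for every such network and every $t$, whatever the number of nodes. The algorithm replaces orientation rules by a bipartite matching, and it breaks cycles by testing between autonomous sub-structures. The linear dependence on $t$ is optimal, and no such bound is possible for the structural Hamming distance. Given only a skeleton and separating sets with $f$ wrong entries, we obtain $O(f\log f\log\log f)$ repairs for fixed $d$. In that setting, a linear bound is attainable in polynomial time if and only if the minimum directed feedback vertex set has a constant-factor approximation.

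**Keywords:** Bayesian networks, constraint-based structure learning, stability, imsets

## 1. Introduction

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph (DAG) and by the conditional distribution of each node given its parents. Search-and-score algorithms learn the graph by optimizing a measure of fit (Chickering, 2002). Constraint-based (CB) algorithms, such as PC (Spirtes et al., 2000), learn it from conditional independence (CI) tests. They first find an undirected skeleton and a separating set for each missing edge, and then they direct edges by orientation rules (Meek, 1995).

The usual correctness proofs for CB algorithms assume that every test is answered correctly. Finite-sample analyses secure this through strong faithfulness (Kalisch and Bühlmann, 2007), which is a restrictive assumption (Uhler et al., 2013). Once a test fails, later decisions inherit the error. Spirtes et al. (2000) called this instability. Yehezkel and Lerner (2009) designed the recursive autonomy identification (RAI) algorithm to reduce it, by favoring low-order tests and decomposing the graph into autonomous sub-structures. They treated stability informally, as the number of output errors caused by input errors, and left error correction for future work. We show in Section 4.1 that a single wrong test can leave RAI with quadratically many extra edges.

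Several other remedies have been studied. Conservative and order-independent versions of PC withhold doubtful directions (Ramsey et al., 2006; Colombo and Maathuis, 2014). Exact solvers minimize the disagreement with the tests, without a polynomial bound on the run-time (Hyttinen et al., 2014; Kook and Mogensen, 2026). Faller and Janzing (2025) examine which redundant tests can expose errors. Jahn et al. (2026) return a set of DAGs and control the false discovery rate of its best member, for Gaussian models of bounded degree. Closest to our setting, Harviainen et al. (2026) ask for exact recovery of an $n$-node network despite $k$ wrong answers. They show that some sparse networks tolerate no error at all, and they recover the identifiable ones in time $n^{2k+O(1)}2^{n(k+O(1))}$.

Since exact recovery can be impossible, we ask whether few wrong tests can always be made to cause little damage. We propose the stable autonomy identification (SAI) algorithm and prove that it achieves this. When the number of parents is bounded, its output needs only a constant number of repairs for each pair of variables that was tested wrongly. The errors may be adversarial, their number need not be known, and nodes may have any number of children. To our knowledge, no earlier polynomial-time CB algorithm has such a guarantee.

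The difficulty is that wrong answers need not agree with any DAG, and it is not known which of them to discard. We first estimate an integer vector that represents the equivalence class, its imset (Studený, 2005; Studený et al., 2010). We then round the estimate to a directed graph by a matching. This step is related to the work of Studený and Haws (2011), who extended imsets to cyclic graphs and described their convex hull by Hall-type inequalities. Finally, we use autonomous sub-structures in the sense of Yehezkel and Lerner (2009) to find the few places where cycles must be cut.

Section 2 gives definitions. Section 3 presents the algorithm and proves its guarantees. Section 4 gives lower bounds, and consequences for finite samples and hidden variables. Section 5 closes with a discussion.

## 2. Preliminaries

Let $V$ be a set of $n$ nodes. A directed graph $D$ assigns to each node $v$ a parent set $Pa(v,D)\subseteq V\setminus\{v\}$. Directed cycles, including those of length two, are allowed. The *family* of $v$ is $Fa(v,D)=Pa(v,D)\cup\{v\}$, and the *fan-in* of $D$ is the largest size of a parent set. We write $D[W]$ for the subgraph induced by $W$, and $D_F$ for $D$ with all edges into the nodes of $F$ deleted. The set $F$ is a *feedback set* if $D_F$ is acyclic.

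A common neighbor $v$ of non-adjacent nodes $x,y$ is a *collider* for them if $x\to v\leftarrow y$, and the triple is then a V-structure. Two DAGs are *equivalent* if they have the same d-separations. This holds exactly when they have the same skeleton and V-structures (Verma and Pearl, 1990). We use two further standard facts (Spirtes et al., 2000). The parents of a node d-separate it from its other non-descendants. A set that d-separates $x$ and $y$ contains exactly those common neighbors that are not colliders.

Throughout, $G$ is the true DAG, and its fan-in is at most a known number $d\ge1$. The *order* of a test of $x\perp\!\!\!\perp y\mid S$ is $|S|$. All constants hidden by $O(\cdot)$ are absolute.

**Definition 1 – *corrupted pair***: A pair $\{x,y\}$ is corrupted if some test of $x\perp\!\!\!\perp y\mid S$ made by the algorithm receives an answer that disagrees with d-separation in $G$. We denote the number of corrupted pairs by $t$.

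Thus $t$ is at most the number of wrong answers.

**Definition 2 – *record and faulty pair***: A record of order $d$ is an undirected graph $U$ on $V$, together with a set $S_{xy}\subseteq V\setminus\{x,y\}$ of size at most $d$ for each pair that is non-adjacent in $U$. A pair $\{x,y\}$ is faulty for $G$ if either

1. it is adjacent in exactly one of $U$ and $G$, or
2. it is adjacent in neither, and $S_{xy}$ *misclassifies* a common neighbor in $G$, that is, contains a collider or omits a non-collider.

We denote the number of faulty pairs by $f$.

A record is the usual input to the orientation stage of a CB algorithm. Many wrong tests create no faulty pair. An example is the failure to detect a weak dependence between two distant nodes.

**Definition 3 – *repair distance***: For DAGs $G$ and $H$, $\mathrm{dist}(G,H)$ is the least number of single-edge insertions and deletions that transform $G$ into $H$ through DAGs, when the current DAG may at any time be replaced by an equivalent one at no cost.

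This is the path distance in the search space of greedy equivalence search (Chickering, 2002); see also Taeb et al. (2025). It is at least the number of extra and missing edges, and it vanishes exactly for equivalent DAGs.

**Definition 4 – *anchor***: A node $v$ is an anchor of $D$ if no parent $u$ of $v$ satisfies $Pa(v,D)\subseteq Fa(u,D)$.

In a triangle-free DAG, the anchors are the nodes that do not have exactly one parent.

We also need vectors indexed by the subsets of $V$. Let $\delta_A$ be the unit vector at $A$, and let $\|\cdot\|$ be the $\ell_1$ norm. For a directed graph $D$, put

$$w_D=\sum_{v}\left(\delta_{Fa(v,D)}-\delta_{Pa(v,D)}\right),\qquad c_D(A)=\sum_{B\supseteq A}w_D(B)=\big|\{v\in A: A\subseteq Fa(v,D)\}\big|.$$

Up to sign and additive constants, these are the standard and characteristic imsets. Möbius inversion gives $w_D=\mu c_D$, where

$$(\mu c)(A)=\sum_{B\supseteq A}(-1)^{|B\setminus A|}c(B).$$

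For a DAG and a non-empty set $A$, $c_D(A)$ is 1 if the topologically last node of $A$ has all the others as parents, and 0 otherwise.

**Lemma 1**: A directed graph $D$ satisfies $w_D=w_G$ if and only if it is a DAG equivalent to $G$. Every DAG $H$ satisfies $\|w_G-w_H\|\le4\,\mathrm{dist}(G,H)$.

**Proof**: Equivalent DAGs have the same imset (Studený, 2005, Corollary 7.1). An insertion or deletion changes one parent set, which gives the inequality.

Conversely, suppose that $c_D=c_G$. The values on pairs show that $D$ has the skeleton of $G$ and no cycle of length two. The values on triples show that it has the V-structures of $G$ and no cycle of length three. A shortest directed cycle of $D$ would be chordless and of length at least four. Since $G$ is acyclic, it would have a V-structure on this cycle that $D$ lacks. Hence $D$ is acyclic and equivalent to $G$. ■

## 3. Stable Autonomy Identification

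After building a record, SAI performs three operations.

***Imset estimation*** turns the record into a vector $\hat w$ close to $w_G$. It discards local contributions that are too large to have come from a DAG.

***Directing edges*** is done by matching the negative entries of $\hat w$ to its positive entries. The result is a directed graph $D$, which may have cycles.

***Decomposition*** splits $D$ into autonomous sub-structures. Tests between their roots reveal conflicts among at most three sub-structures at a time, and cycles are cut at these conflicts.

### 3.1 The SAI Algorithm

Given a record, let $K(v)$ be the union of all pairs $\{x,y\}$ of neighbors of $v$ in $U$ that are non-adjacent in $U$ and have $v\notin S_{xy}$. These are the nodes that the usual collider rule would direct into $v$. We say that $v$ *heads* a set $A\ni v$ if

- $|K(v)|\le d$,
- $v$ is adjacent in $U$ to every other node of $A$, and
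- $v\notin S_{xy}$ for all $x,y\in A$ that are non-adjacent in $U$.

The algorithm is shown in Figure 1.

---

**A. Testing**

1. For each pair $\{x,y\}$, test $x\perp\!\!\!\perp y\mid S$ over all $S\subseteq V\setminus\{x,y\}$ with $|S|\le d$, stopping when independence is reported.
2. If independence is reported, store that set as $S_{xy}$. Otherwise make $x-y$ an edge of $U$.

**B. Estimating the imset**

1. Set $\hat c(A)=1$ if $|A|\le d+1$ and some node heads $A$, and $\hat c(A)=0$ otherwise.
2. Set $W_n=V$. For $i=n,\dots,1$, choose a node $v_i$ of smallest degree $k_i$ in $U[W_i]$, and set $W_{i-1}=W_i\setminus\{v_i\}$.
3. Let $\hat c_i$ equal $\hat c$ on the sets $A$ with $v_i\in A\subseteq W_i$, and 0 elsewhere. Let $\hat w$ be the sum of those vectors $\mu\hat c_i$ for which $\|\mu\hat c_i\|\le4k_i+2$.

**C. Directing edges by matching**

1. Form a bipartite graph with $|\hat w(A)|$ copies of each set $A$, on the left if $\hat w(A)<0$ and on the right if $\hat w(A)>0$. Join a left $A$ to a right $B$ if $A\subset B$. Find a maximum matching.
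2. For each matched pair $(A,B)$, list $B\setminus A$ as $b_1,\dots,b_k$ in any order. Propose $A\cup\{b_1,\dots,b_{j-1}\}$ as the parent set of $b_j$.
3. Define $D$ as follows. A node with exactly one proposal accepts it, and every other node has no parents.

**D. Decomposing and cutting cycles**

1. For each non-anchor $v$ of $D$, choose a *main parent* $p(v)\in Pa(v,D)$ with $Pa(v,D)\subseteq Fa(p(v),D)$.
2. The *roots* are the anchors and one node from each cycle of the map $p$. Let $\rho(v)$ be the first root in $v,p(v),p(p(v)),\dots$. The *block* of a root $r$ is $\rho^{-1}(r)$.
3. For roots $r,r'$, possibly equal, write $r\Rightarrow r'$ if the block of $r$ contains a parent of $r'$. Write $r\prec r'$ if $r'\notin Fa(r,D)$ and the test of $r\perp\!\!\!\perp r'\mid Pa(r,D)$ reports dependence.
4. A *conflict* is a set $\{r,r'\}$ with $r\Rightarrow r'$ but not $r\prec r'$, or a set $\{r,r',r''\}$ with $r\prec r'\prec r''$ but not $r\prec r''$. The roots need not be distinct. Greedily choose a maximal family of disjoint conflicts, and let $Q$ be its union.
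5. Set $F=\bigcup_{r\in Q}Pa(r,D)$ and return $H=D_F$.

Figure 1: The SAI algorithm.

---

For example, let $G$ have the edges $a\to c$, $b\to c$ and $c\to e$, and let all tests be correct. Stage B yields

$$\hat w=\delta_{\{a\}}+\delta_{\{b\}}+\delta_{\{a,b,c\}}+\delta_{\{c,e\}}-2\delta_\emptyset-\delta_{\{a,b\}}-\delta_{\{c\}}.$$

A perfect matching must pair $\{a,b\}$ with $\{a,b,c\}$, and therefore $\{c\}$ with $\{c,e\}$. The direction $c\to e$ is thus found without an orientation rule.

The blocks of Stage D have the following property, by induction along main parents:

$$\text{every parent of } v \text{ is a parent of } \rho(v) \text{ or lies on the main-parent path from } v \text{ to } \rho(v). \tag{1}$$

In this sense, a block is autonomous given the parents of its root.

### 3.2 Stability and Complexity

#### 3.2.1 Stability

**Theorem 1**: SAI always returns a DAG $H$ of fan-in at most $d$. If $G$ has fan-in at most $d$ and $t$ pairs are corrupted, then

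$$\mathrm{dist}(G,H)=O(d^7t).$$

Moreover, there is a DAG $G'$ equivalent to $G$ such that all but $O(d^6t)$ anchors of $G'$ have exactly the same parents in $H$ as in $G'$.

For $t=0$, the output is equivalent to $G$. The second statement shows where directions are protected. If $G$ is triangle-free and no node has exactly one parent, then $G'=G$ and every node is an anchor, so all but $O(d^6t)$ parent sets are exactly right.

Stage D relies on dependences between distant nodes, which can be hard to detect. The next result avoids them. Let $L(k)=\log_2(k+4)\cdot\log_2\log_2(k+4)$.

**Theorem 2**: From any record of order $d$, and with no further tests, one can compute in time $n^{d+O(1)}$ a DAG $H$ of fan-in at most $d$ with the following property. For every DAG $G$ of fan-in at most $d$,

$$\mathrm{dist}(G,H)=O\big(d^7f\,L(f)\big),$$

where $f$ is the number of pairs that are faulty for $G$.

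This algorithm can replace the orientation stage of any CB algorithm that produces a record.

#### 3.2.2 Complexity

Stage A makes $O(n^{d+2})$ tests and Stage D at most $n^2$, all of order at most $d$. Stage B handles only sets of size at most $d+1$ and takes time $n^{d+O(1)}$. Since $\|\hat w\|\le\sum_i(4k_i+2)=O(n^2)$, Stages C and D take time $n^{O(1)}$. The total run-time is $n^{d+O(1)}$.

### 3.3 Proof of Correctness

Lemmas 2 and 3 bound the errors of Stages B and C. Lemma 4 describes the directed graphs whose imset is close to that of a DAG. Lemma 5 uses this description to analyze Stage D.

**Lemma 2**: If the record has $f$ faulty pairs, then $\|\hat w-w_G\|=O(d^3f)$.

**Proof**: Fix a topological order of $G$. Parents and families in this proof refer to $G$. Define the following sets.

- $E$ consists of the endpoints of faulty pairs.
- $T_0$ consists of $E$, the parents of nodes in $E$, and the members of $S_{xy}$ for every faulty pair that has such a set.
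- $T_1$ consists of $T_0$ and the members of $K(v)$ for every $v\in E$ with $|K(v)|\le d$.
- $T$ consists of $T_1$ and the parents of its nodes.

Then $|T_1|\le(5d+2)f$ and $|T|\le14d^2f$.

*Step 1: a node $v\notin T_0$ heads every $A$ with $v\in A\subseteq Fa(v,G)$.* The node $v$ has the same neighbors in $U$ and $G$. Let $x,y$ be two of them that are non-adjacent in $U$. We claim that $v\notin S_{xy}$ if and only if both are parents of $v$. If $\{x,y\}$ is not faulty, this is Definition 2. If it is faulty, then $v\notin T_0$ implies that $v\notin S_{xy}$ and that $v$ is a parent of neither $x$ nor $y$, so both sides hold. The claim gives $K(v)\subseteq Pa(v,G)$, and the three conditions for heading $A$ follow.

*Step 2: if $\hat c(A)\ne c_G(A)$, then $A\subseteq T$.* Both vectors vanish at $\emptyset$. Let $z$ be the last node of $A$. If $c_G(A)=1$, then $A\subseteq Fa(z,G)$ and $z$ does not head $A$. By Step 1, $z\in T_0$, and so $A\subseteq T$.

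Now let $c_G(A)=0$, and let $v$ head $A$. Take any $y$ in the non-empty set $A\setminus Fa(z,G)$. The nodes $y,z$ are non-adjacent in $G$. If their pair is faulty, both lie in $E$. Otherwise they are non-adjacent in $U$, so $v\notin\{y,z\}$, $v\notin S_{yz}$ and $y,z\in K(v)$. If $v$ were outside $E$, it would be a common neighbor of $y,z$ in $G$. It precedes $z$, so it would be a non-collider omitted from $S_{yz}$, making the pair faulty. Hence $v\in E$, and $|K(v)|\le d$ because $v$ heads $A$. In both cases $y,z\in T_1$. As $y$ was arbitrary, $A\subseteq T_1\cup Fa(z,G)\subseteq T$.

*Step 3: summing the errors.* Let $c_i$ be obtained from $c_G$ as $\hat c_i$ is from $\hat c$, and let $g_i$ be the degree of $v_i$ in $G[W_i]$. Then $c_i=c_{G[W_i]}-c_{G[W_{i-1}]}$, so

$$\mu c_i=w_{G[W_i]}-w_{G[W_{i-1}]},\qquad\sum_i\mu c_i=w_G.$$

Only $v_i$ and its children contribute to this difference. Hence $\|\mu c_i\|\le4g_i+2$.

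If $v_i\notin T$, then $\hat c_i=c_i$ by Step 2 and $k_i=g_i$, so Stage B keeps the correct term. If $v_i\in T$, the error in term $i$ is at most $4k_i+4g_i+4$, whether or not the term is kept. Also, $\sum_i\max(g_i-k_i,0)\le f$, since each missing edge is counted at most once. Therefore

$$\|\hat w-w_G\|\le4|T|+4f+8\sum_{v_i\in T}k_i.$$

Let $j$ be the largest index with $k_j\ge4d$, if there is one. The graph $U[W_j]$ has $e\ge2dj$ edges, of which at most $dj\le e/2$ belong to $G$. Thus $\sum_{i\le j}k_i=e\le2f$. It follows that $\sum_{v_i\in T}k_i\le4d|T|+2f$, which proves the lemma. ■

We use the following standard fact twice. In a directed multigraph with net inflow $b(A)$ at each vertex $A$, the arcs can be partitioned into directed cycles and $\|b\|/2$ simple directed paths. Exactly $|b(A)|$ of the paths start at $A$ if $b(A)<0$, and exactly $b(A)$ end there if $b(A)>0$.

**Lemma 3**: Let $s=\|\hat w-w_G\|$. The graph $D$ of Stage C has fan-in at most $d$ and satisfies $\|w_D-w_G\|\le(12d+14)s$.

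**Proof**: All sets in the support of $\hat w$ have size at most $d+1$, which bounds the fan-in.

The arcs $Pa(v,G)\to Fa(v,G)$ form an acyclic multigraph on the subsets of $V$, with net inflow $w_G$. Its decomposition into paths gives a perfect matching in the bipartite graph that Stage C would build from $w_G$. The bipartite graph built from $\hat w$ arises from that one by $s$ vertex deletions and additions. Each leaves at most one more vertex unmatched, so a maximum matching misses at most $s$ vertices. Hence the sum $w'=\sum(\delta_B-\delta_A)$ over the matched pairs satisfies $\|w'-w_G\|\le2s$.

The vector $w'$ is also the sum of $\delta_{P\cup\{v\}}-\delta_P$ over all proposals $P$ to all nodes $v$. The number of proposals to $v$ is therefore $n_v=\sum_{A\ni v}w'(A)$. Since $\sum_{A\ni v}w_G(A)=1$,

$$\sum_v|n_v-1|\le(d+1)\|w'-w_G\|\le2(d+1)s.$$

When $n_v\ne1$, replacing the proposals to $v$ by the empty parent set changes the vector by at most $2(n_v+1)\le6|n_v-1|$ in norm. Thus $\|w_D-w_G\|\le2s+12(d+1)s$. ■

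A small imset error does not imply that few parent sets are wrong. The next lemma shows that the wrong ones are confined to a few chain-like regions, each of which has been directed backward.

**Lemma 4**: Let $D$ be a directed graph of fan-in at most $d$, and let $\sigma=\|w_D-w_G\|$. There are a DAG $G'$ equivalent to $G$ and disjoint sets $X,Y\subseteq V$, with $|X|\le(d+1)\sigma$, such that:

(a) $Pa(v,D)=Pa(v,G')$ for $v\notin X\cup Y$.

(b) $Pa(v,D)\subseteq X\cup Y$ for $v\in Y$, and $X$ is a feedback set of $D$.

(c) $Y$ contains at most $(d+1)\sigma/2$ anchors of $D$, and at most as many anchors of $G'$.

(d) Every feedback set $F$ of $D$ satisfies $\mathrm{dist}(G,D_F)\le d|F|+O(d^3\sigma)$.

**Proof**: Form a multigraph on the subsets of $V$, which we call *bags*. Each node $v$ contributes two arcs. It *enters* along $Pa(v,G)\to Fa(v,G)$, and it *leaves* along $Fa(v,D)\to Pa(v,D)$. The net inflow is $w_G-w_D$. Partition the arcs into cycles and $\sigma/2$ simple paths. Every bag that occurs has size at most $d+1$, and every node enters exactly once and leaves exactly once in the whole multigraph.

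Let $Z$ be the set of nodes that enter on a cycle. These are also the nodes that leave on a cycle. Define $G'$ by giving the nodes of $Z$ their parents in $D$, and all other nodes their parents in $G$. Cycles have zero net inflow, so $w_{G'}=w_G$. By Lemma 1, $G'$ is a DAG equivalent to $G$.

Let $X$ be the union of the first and last bags of the paths, and let $Y=V\setminus(X\cup Z)$. The bound on $|X|$ and statement (a) follow.

*Proof of (b).* A node outside $X$ that belongs to a bag of a path must enter and later leave on that path. The nodes of this kind are exactly those of $Y$. For $v\in Y$, the set $Pa(v,D)$ is the bag just after $v$ leaves. Each of its members is in $X$, or is a node of $Y$ that leaves later on the same path. So in $D_X$, the set $X\cup Y$ contains the parents of all its nodes and carries no cycle. Any cycle of $D_X$ would therefore avoid $X\cup Y$, and by (a) it would be a cycle of $G'$.

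*Proof of (c).* Let $v\in Y$ and $B=Pa(v,D)$. Suppose that some member of $B$ leaves after $v$ on the path, and let $u$ be the first to do so. Then $B\subseteq Fa(u,D)$, so $v$ is not an anchor of $D$. For an anchor, $B$ is thus contained in all later bags. The parent sets of the anchors in $Y$ that leave on one path are nested, and they are distinct because the path is simple. Their sizes are at most $d$, so there are at most $d+1$ of them.

For $G'$, apply the same argument to the path read backward. This is valid because every node that enters on a path has the same parents in $G$ and $G'$.

*Proof of (d).* Cut each path just before every arc on which a member of its first bag enters. This gives at most $(d+2)\sigma/2$ *segments*. Within a segment, the bags containing any given node are consecutive. Indeed, a node that leaves and afterward enters must belong to the first bag of the path, and we have cut just before it enters. Let $X^*$ be the union of the first and last bags of the segments, so that $|X^*|=O(d^2\sigma)$.

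Consider a segment, and let $J$ be the union of its bags. Define two DAGs on $J$.

- In the *forward* DAG, the first bag carries a complete DAG. The parents of every other node are the bag just before it enters.
- In the *backward* DAG, the last bag carries a complete DAG. The parents of every other node are the bag just after it leaves.

Both have fan-in at most $d$. Since each node occupies consecutive bags, two nodes are adjacent in either DAG exactly when they share a bag. The two DAGs therefore have the same skeleton. All their parent sets are cliques, so neither has a V-structure.

A node of $J\setminus X^*$ enters and leaves in this segment and occurs in no other. Its forward parents are its parents in $G'$, and its backward parents are its parents in $D$.

We now transform $G'$ into $D_F$. First delete all edges into $X^*$, at a cost of at most $d|X^*|$. Then process the segments one at a time:

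1. Insert edges to give the nodes of $J\cap X^*$ their forward parents.
2. Replace the forward DAG on $J$ by the backward DAG.
3. Delete all edges into $J\cap X^*$.

After each of the first two steps, $J$ contains the parents of all its nodes and induces a DAG, while the parent sets outside $J$ are unchanged. The whole graph thus remains acyclic. The second step preserves the skeleton and all V-structures, so it is free. The segment costs at most $2d|J\cap X^*|$.

Each node of $J$ is in the first bag of the segment or enters in the segment. Summed over all segments, $|J\cap X^*|$ is therefore at most $(d+1)(d+2)\sigma/2+|X^*|$. The total cost so far is $O(d^3\sigma)$.

Every node outside $X^*$ now has its parents in $D$, since it lies in $Z$ or has been processed. We have reached $D_{X^*}$. At most $d|F|$ deletions lead to $D_{X^*\cup F}$, and at most $d|X^*|$ insertions then lead to the DAG $D_F$. ■

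**Lemma 5**: The set $F$ of Stage D is always a feedback set of $D$. Its size is $O(d^2\sigma+dt)$, where $\sigma=\|w_D-w_G\|$.

**Proof**: Suppose that a directed cycle of $D$ avoids $F$. By (1), each of its edges $u\to v$ is of one of two kinds. Either $u$ is a parent of $\rho(v)$, or the edge stays inside a block and moves away from its root. Edges of the second kind alone cannot form a cycle. An edge of the first kind has $\rho(u)\Rightarrow\rho(v)$, and $\rho(v)\notin Q$ because $u\notin F$. We obtain a closed $\Rightarrow$-walk among the roots outside $Q$.

Every conflict meets $Q$. Among the roots outside $Q$, the relation $\prec$ is thus transitive and contains $\Rightarrow$. The closed walk gives $r\prec r$ for some root $r$, contrary to the definition of $\prec$. Hence $F$ is a feedback set.

To bound its size, take $G',X,Y$ from Lemma 4. Call a root *bad* if its block meets $X\cup Y$ or if it belongs to a corrupted pair, and *good* otherwise.

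At most $|X|$ blocks meet $X$. If a block meets $Y$ but not $X$, following main parents and using Lemma 4(b) shows that its root is in $Y$. This root is an anchor. Otherwise the block would contain a cycle of main parents, which is a directed cycle of $D$ and must meet $X$. By Lemma 4(c), there are at most $3(d+1)\sigma/2+2t$ bad roots.

Let $r,r'$ be good roots. Then $Pa(r,D)=Pa(r,G')$, and any test between them is correct. Given its parents, $r$ is d-separated from its other non-descendants and d-connected to each proper descendant. So $r\prec r'$ holds exactly when $r'$ is a proper descendant of $r$ in $G'$, and this relation is transitive.

Suppose also that $r\Rightarrow r'$. Main-parent edges give a directed path in the block of $r$ from $r$ to a parent of $r'$. By Lemma 4(a), this path and the final edge into $r'$ belong to $G'$. Hence $r\prec r'$.

Every conflict therefore contains a bad root. The chosen conflicts are disjoint and have at most three members each, so $|Q|=O(d\sigma+t)$. Finally, $|F|\le d|Q|$. ■

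**Proof of Theorem 1**: An uncorrupted pair is not faulty. If it is adjacent in $G$, no test separates it. If it is not, the parents of one of its nodes separate it, so Stage A finds some true separating set. Thus $f\le t$, and Lemmas 2 and 3 give $\sigma=O(d^4t)$.

By Lemma 5, $H$ is a DAG and $|F|=O(d^6t)$. Lemma 4(d) gives $\mathrm{dist}(G,H)=O(d^7t)$. A node outside $X\cup Y\cup F$ has the same parents in $H$ and $G'$, so the statement about anchors follows from Lemma 4(c). ■

**Proof of Theorem 2**: Run Stages B and C on the record. For any $G$, Lemmas 2 and 3 give $\sigma=O(d^4f)$. By Lemma 4(b), the smallest feedback set of $D$ has size $\tau=O(d^5f)$.

In any directed graph, a feedback set of size $O(\tau L(\tau))$ can be found in polynomial time (Even et al., 1998, building on Seymour, 1995). Find such a set $F$ and return $D_F$. Since $L(\tau)=O(d\,L(f))$, Lemma 4(d) gives the bound. ■

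## 4. Lower Bounds and Consequences

We first compare SAI with PC and RAI. We then show in what respects Theorems 1 and 2 cannot be improved, and finally apply Theorem 2 to sampled data and hidden variables.

### 4.1 Instability of PC and RAI

Let $G$ consist of an isolated node $y$ and a node $h$ with children $z_1,\dots,z_{n-2}$. Suppose that one answer is wrong: $y$ and $h$ are reported to be marginally dependent.

After its tests of order 0, RAI finds the V-structures $y\to h\leftarrow z_i$. It places the nodes $z_i$ in an ancestor sub-structure and never again conditions on $h$ when testing between them. All $\binom{n-2}{2}$ extra edges among them survive.

If every test on the pair $\{y,h\}$ reports dependence, then $t$ is still 1, and the collider rule of PC directs all edges into $h$. The resulting imset differs from $w_G$ at each set $\{h,z_i\}$. By Lemma 1, the repair distance is at least $(n-2)/4$. In both cases, the output of SAI needs $O(1)$ repairs when $d=1$.

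### 4.2 Limits for Every Algorithm

Call an algorithm *correct* if, whenever all its tests are answered correctly, it returns a DAG equivalent to the true one.

**Proposition 1**: Let $d\ge2$. Every correct algorithm can be forced to repair distance at least $t$ with $t\le n/2$ corrupted pairs. For $n\ge6$, two wrong answers can force it to reverse $n-5$ edges whose directions are shared by all DAGs equivalent to $G$.

**Proof**: For the first statement, let $G$ consist of $t$ disjoint edges, and answer as for the empty graph.

For the second, we use a two-ended version of an example of Harviainen et al. (2026). Let $m=n-4$, and let $G$ have the edges

$$x\to a_1\leftarrow y,\qquad a_1\to\cdots\to a_m,\qquad x'\leftarrow a_m\to y',\qquad x'\to y'.$$

Let $H$ be its mirror image, obtained by exchanging $x,y$ with $x',y'$ and each $a_i$ with $a_{m+1-i}$.

Adding $x\to y$ to $G$ destroys only the statement $x\perp\!\!\!\perp y\mid\emptyset$. Indeed, no non-empty set separates $x$ and $y$ in $G$, and any other active path using the new edge can be shortened to go directly to $a_1$. Likewise, adding $x'\to y'$ to $H$ destroys one statement. The two enlarged DAGs have the same skeleton and no V-structures, so they are equivalent.

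The correct answers for $H$ thus contain only two errors for $G$. On these answers the algorithm returns the class of $H$. In each class, the V-structure forces the directions of all $m-1$ path edges, and the two classes force opposite directions. ■

Consequently, the structural Hamming distance between equivalence classes (Tsamardinos et al., 2006) admits no bound in terms of $t$ and $d$ alone. The next proposition shows that our guarantee is still informative for that measure, and for any other.

**Proposition 2**: For DAGs $G,H$ of fan-in at most $d$, there is a record of order $2d$ with no faulty pair for $H$ and at most $4d^3\,\mathrm{dist}(G,H)$ faulty pairs for $G$.

**Proof**: Let $U$ be the skeleton of $H$. Put in $S_{xy}$ the common neighbors in $H$ that are non-colliders. If $x,y$ are also non-adjacent in $G$, add their non-collider common neighbors in $G$ that are not common neighbors in $H$. In a DAG, all non-collider common neighbors are parents of the later of $x,y$. Hence $|S_{xy}|\le2d$, and no pair is faulty for $H$.

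A pair that is faulty for $G$ either differs in adjacency, or has a neighbor common to both graphs that is a collider in only one. Each such pair gives a distinct set of size two or three on which $c_G$ and $c_H$ differ. Every such set lies inside a set in the support of $w_G-w_H$. A set in that support has at most $\binom{d+2}{3}\le d^3$ subsets of size two or three. Lemma 1 completes the proof. ■

Consider any orientation procedure that is correct on all fault-free records of order $2d$, as the standard rules are. Whatever class the algorithm of Theorem 2 returns with $f$ faulty pairs, that procedure can be forced to return with $O(d^{10}fL(f))$ faulty pairs. Up to this change in the number of faults, our algorithm has the best worst-case error on every network, under every loss function on equivalence classes.

### 4.3 Hardness of Learning from the Record Alone

Say that an algorithm has *amplification* $\beta$ if it maps each record of order $d$ to a DAG $H$ with $\mathrm{dist}(G,H)\le\beta f$ for every $G$ of fan-in at most $d$.

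**Theorem 3**: Fix $d\ge2$. A polynomial-time algorithm with constant amplification exists if and only if the minimum feedback set of a directed graph can be approximated within a constant factor in polynomial time.

**Proof**: Using an $\alpha$-approximation in the proof of Theorem 2 gives amplification $O(d^7+\alpha d^6)$.

Conversely, suppose that amplification $\beta$ is attainable. Let $\Gamma$ be a directed graph whose smallest feedback set has size $\tau$. We build a directed graph $\Lambda$ with one gadget for each node $v$ of $\Gamma$. If $v$ has parents $u_1,\dots,u_k$, its gadget contains a path $v^0\to\cdots\to v^k$, whose last node is the *output*. For each $j$, it also contains a node $e_j$ with an edge $e_j\to v^j$. The parents of $e_j$ are the output of the gadget of $u_j$ and a new parentless node.

Every node of $\Lambda$ has zero or two parents. The two parents of a node are non-adjacent and have no other common neighbor. A feedback set of $\Gamma$ gives one of $\Lambda$ by taking outputs. A feedback set of $\Lambda$ gives one of $\Gamma$, no larger, by taking the nodes whose gadgets it meets.

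Let $U$ be the skeleton of $\Lambda$, and let $S_{xy}$ consist of the non-collider common neighbors in $\Lambda$. Each of them is a parent of $x$ or $y$, and each of $x,y$ has at most one parent adjacent to the other. So $|S_{xy}|\le2$.

Let $F^*$ be a minimum feedback set of $\Lambda$, and put $G=\Lambda_{F^*}$. The only faulty pairs for $G$ are the at most $2\tau$ deleted edges. The algorithm thus returns $H$ with $\mathrm{dist}(G,H)\le2\beta\tau$.

Let $F$ consist of the nodes that have two parents in $\Lambda$ and a different parent set in $H$. Since $H$ is acyclic, $F$ is a feedback set of $\Lambda$. For $v\in F\setminus F^*$, the three-node set $A=Fa(v,G)$ has $w_G(A)=1$, and these sets are distinct.

At most $4\,\mathrm{dist}(G,H)$ of them have $w_H(A)\ne1$, by Lemma 1. Each of the others is, in $H$, the family of one of the two parents that $v$ has in $\Lambda$. These two parents are then adjacent in $H$ but not in $G$, and they determine $v$. This happens at most $\mathrm{dist}(G,H)$ times. Hence $|F|\le(10\beta+1)\tau$. ■

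Constant-factor approximation is NP-hard under the Unique Games Conjecture (Guruswami et al., 2011; Svensson, 2013). A recent preprint states the same hardness without that conjecture (OpenAI, 2026). Theorem 1 escapes this barrier because Stage D makes redundant tests, whose errors are also counted in $t$.

### 4.4 Finite Samples and Hidden Variables

Let $P$ factorize according to $G$, with at most $q$ states per variable. We do not assume faithfulness. Call a pair $\{x,y\}$ *$\lambda$-weak* if there is a set $S$ of size at most $d$ with conditional mutual information $I(x;y\mid S)<\lambda$, where either $x,y$ are adjacent or $S$ misclassifies a common neighbor. Restricted forms of strong faithfulness (Uhler et al., 2013) forbid such pairs, whereas we allow any number. Let $P_H=\prod_vP(v\mid Pa(v,H))$.

**Corollary 1**: Suppose that $k$ pairs are $\lambda$-weak. There is an absolute constant $C$ such that $N\ge3$ independent samples, with

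$$N\ge\frac{Cq^{d+2}}{\lambda}\qquad\text{and}\qquad\frac{N}{\ln^2N}\ge\frac{C\,(d\ln n+\ln(1/\eta))}{\lambda^2},$$

suffice to compute, in polynomial time for fixed $d$, a DAG $H$ of fan-in at most $d$ that satisfies, with probability at least $1-\eta$,

$$\mathrm{dist}(G,H)=O\big(d^7kL(k)\big),\qquad \mathrm{KL}(P\,\|\,P_H)=O\big(d^7kL(k)\ln q\big).$$

**Proof**: Run Stage A, reporting independence when the empirical conditional mutual information is below $\lambda/2$. The empirical entropy of at most $d+2$ variables has bias at most $q^{d+2}/N$ (Paninski, 2003). It deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-N\varepsilon^2/(2\ln^2N))$ (Antos and Kontoyiannis, 2001). By a union bound, with probability at least $1-\eta$ all these entropies have error below $\lambda/8$.

On this event, every tested d-separation is reported as an independence, and every reported independence has $I(x;y\mid S)<\lambda$. Every faulty pair is then $\lambda$-weak, and Theorem 2 applies.

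Finally, writing $\mathrm{Ent}$ for entropy,

$$\mathrm{KL}(P\,\|\,P_H)=\sum_v\mathrm{Ent}(v\mid Pa(v,H))-\mathrm{Ent}(V).$$

This quantity depends only on $w_H$, vanishes for $G$, and changes by at most $\ln q$ with each insertion or deletion. ■

Theorem 2 also limits the damage caused by hidden variables. Suppose that the tests follow m-separation in a maximal ancestral graph $M$ with directed and bidirected edges (Richardson and Spirtes, 2002). Let deleting $b$ edges from $M$ leave a DAG $G$ of fan-in at most $d$. Let $b'$ non-adjacent pairs of $M$ need more than $d$ nodes to be separated.

Every set stored in Stage A is a true separator in $M$, so it classifies the common neighbors in $G$ correctly. Hence $f\le b+b'$. The output is within $O(d^7(b+b')L(b+b'))$ repairs of $G$, although the algorithm does not model hidden variables.

## 5. Discussion

For networks of bounded fan-in, a polynomial-time algorithm using low-order tests can keep the number of repairs proportional to the number of wrong tests. Long chains of directions can still be reversed. Proposition 1 shows that this is unavoidable, and Lemma 4 shows that, apart from a few exceptional nodes, it is the only way in which errors spread under our algorithm.

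The results are worst-case guarantees. We have not optimized the constants or evaluated SAI experimentally, and the factor $d^7$ is probably far from the truth. With tests of all orders and exponential time, the sparsest permutation algorithm (Raskutti and Uhler, 2018) achieves distance $3t$. For each ordering, its graph differs from the true minimal I-map in at most $t$ edges, so the minimal I-map of the selected ordering has at most $2t$ more edges than $G$. By Theorem 4 of Chickering (2002), this excess bounds the repair distance of that I-map from $G$.

Whether a factor independent of $d$ is attainable in time $n^{O(d)}$ is open. It also remains to reduce the number of tests in Stage A without losing stability, and to learn ancestral graphs themselves with a guarantee of the same kind.
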